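# When is a recursively registered sequence a genuine sample? A zero-one law for Robbins–Monro procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parametric deformation model, each observation can be registered with the Robbins–Monro estimate available when it arrives. We ask whether the registered sequence can be told apart from an independent sample. Firstly, we show that the answer depends on one explicit number $\mathcal E\ge0$. If $\mathcal E=0$, the sequence can be coupled with an independent sample so that the two eventually coincide. If $\mathcal E>0$, their laws are singular, and after a burn-in the best test has level $n^{-\mathcal E/2+o(1)}$. Secondly, we deduce that every efficient procedure produces a genuine sample. The converse holds for procedures which store only their estimate, and it fails with one more stored number. Finally, we find the exact threshold for the procedure of Fraysse, Lescornel and Loubes.

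## 1. INTRODUCTION

Data are often transformed before they are analysed. The transformation is fitted on the data, and the transformed values are then handled as an ordinary sample. This practice is usually justified for one statistic at a time. We study when it can be justified for all statistics at once.

Consider the deformation model
$$X_n=\varphi_\theta(\varepsilon_n),\qquad n\ge1,$$
where the $\varepsilon_n$ are independent with density $f$. Each observation is registered with the current estimate, which is then updated by a Robbins–Monro step:
$$Z_n=\varphi^{-1}_{\widehat\theta_{n-1}}(X_n),\qquad \widehat\theta_n=\widehat\theta_{n-1}-\frac1n\,T(\widehat\theta_{n-1},Z_n).\tag{1.1}$$
Fraysse, Lescornel and Loubes [11] introduced such a procedure for a Wasserstein contrast. They used the $Z_n$ as further realizations of $\varepsilon_1$ in a kernel estimator of $f$, and proved its consistency. Our question is whether any test at all can detect that $(Z_n)_{n>N}$ is not a sample from $f$, when $N$ is large.

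Exact answers are known in special models. Brown, Durbin and Evans [6] rely on the independence of standardized recursive residuals in Gaussian regression, and O'Reilly and Quesenberry [16] obtain independent variables by conditioning on sufficient statistics. In general models, the results we know concern particular functionals. Partial sums of recursive residuals are treated in [20], [3], calibration statistics in [19], and kernel estimators in [2], [11]. For non-recursive residuals, estimation changes the limit of the empirical process [9], and Khmaladze [14] showed how to correct it.

The likelihood of the whole sequence is studied in prequential statistics [7], [18], [21], and it suggests a negative answer. Even for an efficient estimator of $p$ parameters, the likelihood ratio of $(Z_1,\dots,Z_n)$ against a true sample grows like $n^{p/2}$.

We show that an explicit part of this growth disappears when finitely many initial terms are hidden. What remains is $n^{\mathcal E/2+o(1)}$. When $\mathcal E=0$, we obtain convergence in total variation over the infinite horizon. In particular, the independence of Gaussian recursive residuals extends, up to finitely many terms, to efficient procedures in general smooth models. To our knowledge this extension, its converse and the exponent are new.

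Several ideas come from elsewhere. The inequality $\mathcal E\ge0$ is the minimal power bound for stabilizing a linear system [5]. Its equality case is modelled on the link between Pesin's formula and absolute continuity [15], and our main estimate is a relative of the volume lemma of Bowen and Ruelle [4]. The linear Gaussian analogue in continuous time is Lévy's theory of non-canonical representations of Brownian motion, see [13], [1]. Efficient recursions driven by a true sample are studied in [10].

Section 2 gives the assumptions and defines $\mathcal E$. Section 3 states the general results and Section 4 their statistical consequences. Examples follow in Section 5. All proofs are gathered in Sections 6 and 7.

## 2. DESCRIPTION OF THE MODEL AND THE DEFECT

Let $I_1,I_2$ be connected open subsets of $\mathbb R^r$. Let $\Theta\subset\mathbb R^d$ be a Borel set containing an open ball $U$ centred at $\theta$. We do not require $t\mapsto\varphi_t$ to be one-to-one. Thus $\widehat\theta_n$ is the whole state of the procedure, which may include running moments or an estimated gain. The value $\theta$ is fixed and $T$ may depend on it. This covers procedures which also observe $\varepsilon_n=\varphi_\theta^{-1}(X_n)$.

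**(A1)** The density $f$ on $I_1$ is continuous and positive. Each $\varphi_t$ is a $C^1$ diffeomorphism from $I_1$ onto $I_2$, and $(t,z)\mapsto\varphi_t(z)$ is measurable.

Let $f^t$ be the density of $\varphi_t^{-1}(X_1)$, and put
$$L(t,z)=\log\frac{f^t(z)}{f(z)},\qquad \mathbb E_t[g]=\int g(z)f^t(z)\,dz .$$
Differentiation in $t$ is denoted by $\partial$.

**(A2)** On $U\times I_1$, the function $T$ is $C^1$ in $(t,z)$ and $C^2$ in $t$, and $L$ is $C^3$ in $t$. The envelope
$$R(z)=1+\sup_{t\in U}\Big(\sum_{j=0}^2|\partial^jT(t,z)|+\sum_{j=1}^3|\partial^jL(t,z)|\Big)$$
satisfies $\sup_{t\in U}\mathbb E_t[R^a]<\infty$ for every $a>0$.

We write $\tau(z)=T(\theta,z)$ and $\ell(z)=\partial L(\theta,z)$, both as column vectors.

**(A3)** The value $\widehat\theta_0\in\Theta$ is deterministic, and $\widehat\theta_n\in\Theta$ is a measurable function of $X_1,\dots,X_n$. Almost surely, $\widehat\theta_n\to\theta$ and the update in (1.1) holds for all large $n$. Moreover $\mathbb E_\theta[\tau]=0$.

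The variable $Z_n$ is always given by (1.1). A convergent procedure projected on a convex neighbourhood of $\theta$ is allowed, since (A2) makes the projection eventually inactive. Define
$$\mathcal I=\mathbb E_\theta[\ell\ell^\top],\quad \Gamma=\mathbb E_\theta[\tau\tau^\top],\quad B=\mathbb E_\theta[\partial T(\theta,\cdot)],\quad A=B+\mathbb E_\theta[\tau\ell^\top].$$
The matrix $A$ is the derivative at $\theta$ of the mean field $t\mapsto\mathbb E_t[T(t,\cdot)]$. It governs perturbations of the state when the $X_n$ are held fixed, whereas $B$ governs them when the $Z_n$ are held fixed.

**(A4)** All eigenvalues of $A$ have real part larger than $1/2$.

This is the usual condition for the central limit theorem [8]. The limiting covariance $\Sigma$ of $\sqrt n(\widehat\theta_n-\theta)$ solves
$$A\Sigma+\Sigma A^\top-\Sigma=\Gamma .\tag{2.1}$$
None of $\mathcal I$, $\Gamma$, $\Sigma$ is assumed invertible. If $b_1,\dots,b_d$ are the eigenvalues of $B$, the *defect* of the procedure is
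$$\mathcal E=\operatorname{tr}(\mathcal I\Sigma)-\kappa,\qquad\text{where}\quad \kappa=\sum_{j=1}^d(1-2\operatorname{Re}b_j)^+ .$$

**Lemma 2.1.** *Assume (A1) to (A4). Then $\mathcal E\ge0$.*

## 3. LAW OF THE REGISTERED SEQUENCE

Let $Q$ be the law of a finite or infinite sample from $f$. Let $d_N\in[0,1]$ be the total variation distance between $Q$ and the law of the infinite sequence $(Z_n)_{n>N}$. We call $(Z_n)$ *genuine* if $d_N\to0$.

**Theorem 3.1.** *Assume (A1) to (A4). If $\mathcal E=0$, then $(Z_n)$ is genuine. If $\mathcal E>0$, then $d_N=1$ for every $N$.*

The defect also gives the speed of detection. The smallest level of a test of $Q$ which has power $\delta$ against the registered data is
$$\alpha_{N,n}(\delta)=\inf\big\{Q(\mathcal S):\ \mathbb P\big((Z_{N+1},\dots,Z_n)\in\mathcal S\big)\ge\delta\big\}.$$

**Theorem 3.2.** *Assume (A1) to (A4) and let $0<\delta<1$. Then, for every sufficiently large $N$,*
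$$\lim_{n\to\infty}\frac{\log\alpha_{N,n}(\delta)}{\log n}=-\frac{\mathcal E}2 .$$

The proofs are given in Section 6.

**Remark 3.1.** Some initial terms must be hidden. By Lemma 6.4, $d_0=1$ whenever $\operatorname{tr}(\mathcal I\Sigma)>0$, even if $\mathcal E=0$.

## 4. CONSEQUENCES FOR ESTIMATION

Consider a model $X_n=\phi_v(\varepsilon_n)$, with $v\in\mathbb R^p$ unknown and true value $v_0$. The estimate is $\vartheta(\widehat\theta_n)$, where $\vartheta$ is $C^1$ near $\theta$, and $\varphi_t=\phi_{\vartheta(t)}$. We ask that the procedure have an equilibrium for each nearby value of the parameter.

**(A5)** There is a $C^1$ map $e$, defined near $v_0$, such that $e(v_0)=\theta$, $\vartheta(e(v))=v$ and $\int T(e(v),z)f(z)\,dz=0$.

Let $V$ and $\dot\vartheta$ be the derivatives of $e$ at $v_0$ and of $\vartheta$ at $\theta$. The asymptotic covariance of the estimate is $\Sigma_0=\dot\vartheta\Sigma\dot\vartheta^\top$. Since bijections preserve Hellinger distances, $\mathcal I_0=V^\top\mathcal IV$ is the Fisher information of the model. We suppose it invertible, and call the procedure *efficient* if $\Sigma_0=\mathcal I_0^{-1}$. Differentiating (A5) gives $BV=0$, so we may take $b_1=\dots=b_p=0$.

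**Theorem 4.1.** *Assume (A1) to (A5).*

1. *If the procedure is efficient, then $(Z_n)$ is genuine.*
2. *Suppose that $d=p$, or more generally that $\operatorname{Re}b_j\ge1/2$ for all $j>p$. Then $\mathcal E=\operatorname{tr}(\mathcal I_0\Sigma_0)-p$, and $(Z_n)$ is genuine if and only if the procedure is efficient.*

We turn to the procedure of [11], with steps $1/n$. There $d=r=1$, the contrast is $M(t)=\mathbb E[(\varphi_t^{-1}(X_1)-\varepsilon_1)^2]$, and
$$T(t,z)=2\,\partial\varphi_t^{-1}(\varphi_t(z))\,\big(z-\varphi_\theta^{-1}\circ\varphi_t(z)\big).\tag{4.1}$$
Under the hypotheses of [11, Theorem 3.1], its mean field is $M'$ and it converges almost surely. The condition $M''(\theta)>1/2$, used in [11] for a degenerate central limit theorem, turns out to be the exact threshold for our question.

**Theorem 4.2.** *For this procedure, assume in addition our (A1) and (A2), and that $\mathcal I>0$. If $M''(\theta)>1/2$, then $(Z_n)$ is genuine. If $0<M''(\theta)\le1/2$ and almost surely no iterate equals $\theta$, then $d_N=1$ for every $N$.*

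Finally, genuine sequences inherit the asymptotic theory of independent samples.

**Corollary 4.1.** *If $(Z_n)$ is genuine, there is, on an enlarged probability space, a sample $(\varepsilon_n^*)$ from $f$ such that almost surely $Z_n=\varepsilon_n^*$ for all large $n$. For $r=1$, any bounded kernel $K$ and any positive bandwidths $h_k$, the estimator*
$$\widehat f_n(x)=\frac1n\sum_{k=1}^n\frac1{h_k}K\Big(\frac{x-Z_k}{h_k}\Big)$$
*is almost surely within $O(1/n)$, uniformly in $x$, of the same estimator built on $(\varepsilon_n^*)$. The same holds for the empirical distribution function.*

In particular, the Kolmogorov–Smirnov statistic of the $Z_n$ has its standard limit, with no correction for estimation. The sample $(\varepsilon^*_n)$ is not independent of $(\varepsilon_n)$, so pooling them does not double the sample size. The proofs are given in Section 7.

## 5. EXAMPLES

**Box–Cox and arcsinh transformations.** Let $\theta>0$. Take $\varphi_t(z)=t^{-1}\sinh^{-1}(tz)$ with $\varepsilon_1$ Gaussian, or $\varphi_t(z)=(z^t-1)/t$ on $(1,\infty)$ with $\varepsilon_1-1$ exponential. For (4.1), the envelope $R$ has polynomial growth and the $f^t$ have locally bounded moments of all orders. Hence (A1) and (A2) hold. The uniform laws simulated in [11] are not covered, because the support of $f^t$ then moves with $t$.

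**Moment estimators.** Let $\widehat\theta_n=n^{-1}\sum_{k\le n}\psi(X_k)$ and $e(v)=\mathbb E[\psi(\phi_v(\varepsilon_1))]$, and let $\vartheta$ be a smooth left inverse of $e$. Then $T(t,z)=t-\psi(\varphi_t(z))$ and $A=\mathrm{Id}$. The matrix $B=\mathrm{Id}-V\dot\vartheta$ is a projection with kernel of dimension $p$, so part 2 of Theorem 4.1 applies under (A1) and (A2).

This includes recursive least squares with $p$ standard Gaussian covariates, $Z_n$ being the covariate together with the prediction error. If the errors have variance $\sigma^2$ and Fisher information $\mathcal J$, then $\mathcal E=p(\sigma^2\mathcal J-1)$. The defect is $0$ for Gaussian errors and $p(\pi^2/9-1)$ for logistic errors.

**One extra stored number.** Let $X_n=v_0+\varepsilon_n$ with standard Gaussian noise, and $Z_n=X_n-\widehat v_{n-1}$. For $s>1/2$ and $c=s(2s-1)$, set
$$\widehat v_n=\widehat v_{n-1}+\frac{2sZ_n-\mu_{n-1}}n,\qquad \mu_n=\mu_{n-1}-\frac{cZ_n+(1-s)\mu_{n-1}}n .$$
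Here $\ell(z)=(-z,0)^\top$ and $\tau(z)=(-2sz,cz)^\top$. Substitution in (2.1) shows that
$$B=\begin{pmatrix}0&1\\0&1-s\end{pmatrix},\qquad A=\begin{pmatrix}2s&1\\-c&1-s\end{pmatrix},\qquad \Sigma=\begin{pmatrix}2s&-c\\-c&sc\end{pmatrix}.$$
The eigenvalues of $A$ are $1$ and $s$, so this linear recursion converges by Lemma 6.1. Moreover $\kappa=1+(2s-1)=\operatorname{tr}(\mathcal I\Sigma)$. The registered sequence is therefore genuine, although the variance $2s$ can be any number above the Cramér–Rao bound. The restriction in part 2 of Theorem 4.1 cannot be removed.

## 6. PROOFS OF THE GENERAL RESULTS

The assumptions and $\mathcal E$ are invariant under affine changes of the variable $t$. We may thus suppose that $\theta=0$ and $B=\operatorname{diag}(B',B'')$, where $B'$, of size $q$, carries the eigenvalues with real part less than $1/2$. We may also suppose that, for some $\rho>0$ and all $x$,
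$$x^\top B'x\le(\tfrac12-2\rho)|x|^2,\qquad x^\top B''x\ge(\tfrac12-\rho)|x|^2.\tag{6.1}$$
Note that $\kappa=q-2\operatorname{tr}B'$. We write $O(k^{a+})$ for a quantity which is $O(k^{a+\eta})$ for all $\eta>0$. In almost sure estimates, the constants may be random.

### 6.1. Preliminary estimates

This subsection is classical in substance, see [8], [17]. If $|g|$ is bounded by a multiple of a power of $R$, Taylor's formula with integral remainder for $f^t$ gives
$$\mathbb E_t[g]=\mathbb E_0[g]+\mathbb E_0[g\ell^\top]t+O(|t|^2),\qquad t\in U.\tag{6.2}$$
Expanding $\mathbb E_t[1]=1$ one order further gives $\mathbb E_0[\ell]=0$ and $\mathbb E_0[\partial^2L(0,\cdot)]=-\mathcal I$.

In formulas about step $k$, we abbreviate $t=\widehat\theta_{k-1}$. Given $X_1,\dots,X_{k-1}$, the variable $Z_k$ has density $f^t$. Hence
$$[g]_k=\big(g(Z_k)-\mathbb E_t[g]\big)\mathbf 1_{\{t\in U\}}$$
is a martingale difference. The indicator eventually equals $1$, and the Borel–Cantelli lemma gives $R(Z_k)=O(k^{0+})$ a.s. We shall use freely that a martingale with summable conditional variances converges, together with Kronecker's lemma.

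**Lemma 6.1.** *Let $0<a<1$, and let all eigenvalues of $A'$ have real part larger than $a$. Suppose that, for large $k$,*
$$x_k=x_{k-1}-\tfrac1k\big(A'x_{k-1}+w_k+o(|x_{k-1}|)\big),\qquad w_1+\dots+w_k=O(k^{1-a}).$$
*Then $x_k=O(k^{-a})$.*

*Proof.* Put $y_k=x_k+(w_1+\dots+w_k)/k$. In a Euclidean norm adapted to $A'$, we have $|y_k|\le(1-a'/k)|y_{k-1}|+Ck^{-1-a}$ for some $a'>a$ and all large $k$. Induction gives $y_k=O(k^{-a})$. ∎

**Lemma 6.2.** *Let all eigenvalues of $A'$ have real part larger than $1/2$. Let $|g|\le CR$ with $\mathbb E_0[g]=0$, and let $A'\Sigma'+\Sigma'A'^\top-\Sigma'=\mathbb E_0[gg^\top]$. Suppose that almost surely, for large $k$,*
$$x_k=x_{k-1}-\tfrac1k\big(A'x_{k-1}+[g]_k+w_k\big),\qquad w_1+\dots+w_k=O(k^{0+}).$$
*Then $x_k=O(k^{-1/2+})$ and $\sum_k\operatorname{dist}(x_k,\operatorname{Im}\Sigma')^2<\infty$ almost surely. Moreover $(\sqrt n\,x_n)$ is tight, and $(\log n)^{-1}\sum_{k\le n}x_kx_k^\top\to\Sigma'$ in probability.*

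*Proof.* Let $Y_k$ solve the recursion for all $k$, with $w=0$ and $Y_0=0$. Lemma 6.1 gives $Y_k=O(k^{-1/2+})$ and $x_k-Y_k=O(k^{-a})$ for some $a>1/2$. It is therefore enough to treat $Y$.

The space $\operatorname{Im}\Sigma'$ is the smallest $A'$-invariant subspace containing almost all values of $g$, so it contains $Y_k$. In an adapted norm, $\mathbb E|Y_k|^2\le(1-2a/k)\mathbb E|Y_{k-1}|^2+Ck^{-2}$ for large $k$, whence $\mathbb E|Y_k|^2=O(1/k)$. Finally, with $Y=Y_{k-1}$ and $\zeta=[g]_k$,
$$kY_kY_k^\top-(k-1)YY^\top=YY^\top-A'YY^\top-YY^\top A'^\top-\zeta Y^\top-Y\zeta^\top+\tfrac1k(A'Y+\zeta)(A'Y+\zeta)^\top .$$
Sum over $k\le n$ and divide by $\log n$. The left side and the martingale terms tend to $0$ in probability, and the last term tends to $\mathbb E_0[gg^\top]$. We conclude by inverting $S\mapsto A'S+SA'^\top-S$. ∎

By (6.2), for $t\in U$,
$$T(t,Z_k)=At+[\tau]_k+w_k=\tau(Z_k)+Bt+w_k',\tag{6.3}$$
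where each of $w_k,w'_k$ is the sum of a term $O(|t|^2)$ and of a martingale difference with conditional variance $O(|t|^2)$. Since $\widehat\theta_k\to0$, Lemma 6.1 gives
$$\widehat\theta_k=O(k^{-1/2+})\quad\text{a.s.}\tag{6.4}$$
The partial sums of $w$ and $w'$ are then $O(k^{0+})$. So Lemma 6.2 applies to $\widehat\theta_k$, with $\Sigma'=\Sigma$. In the same way,
$$\sum_{j\le k}\big(\partial T(0,Z_j)-B\big)=O(k^{1/2+})\quad\text{a.s.}\tag{6.5}$$

### 6.2. Proof of Lemma 2.1

We first record a consequence of (A4).

$(*)$ *Let $b$ be an eigenvalue of $B$ with $\operatorname{Re}b\le1/2$. No left eigenvector $w$ for $b$ satisfies $w^\top\tau=0$ a.e., and no right eigenvector satisfies $\ell^\top w=0$ a.e.*

Indeed, $b$ would otherwise be an eigenvalue of $A=B+\mathbb E_0[\tau\ell^\top]$. We also need a standard fact on Riccati equations.

**Lemma 6.3.** *Let $F$ be a real matrix with eigenvalues $\lambda_j$, and let $\Omega\ge0$. Suppose that $\Omega w\neq0$ for each left eigenvector $w$ of $F$ whose eigenvalue has positive real part. Then there is $J\ge0$ such that*
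$$JF+F^\top J=J\Omega J,\qquad \operatorname{tr}(J\Omega)=2\sum_j(\operatorname{Re}\lambda_j)^+,$$
*and all eigenvalues of $\Omega J-F$ have nonnegative real part.*

*Proof.* Change coordinates so that $F=\operatorname{diag}(F_1,F_2)$, where $F_1$ carries the eigenvalues with positive real part. The matrix $G=\int_0^\infty e^{-sF_1}\Omega_{11}e^{-sF_1^\top}ds$ solves $F_1G+GF_1^\top=\Omega_{11}$. Its kernel is $F_1^\top$-invariant and contained in $\ker\Omega_{11}$, hence trivial. The matrix $J=\operatorname{diag}(G^{-1},0)$ satisfies both identities. Moreover $\Omega J-F$ is block triangular, with diagonal blocks $GF_1^\top G^{-1}$ and $-F_2$. ∎

From now on, $J$ is the matrix obtained for $F=\frac12\mathrm{Id}-B$ and $\Omega=\Gamma$, a choice permitted by $(*)$. Then $\operatorname{tr}(J\Gamma)=\kappa$, and
$$\Delta:=\mathbb E_0\big[(\ell-J\tau)(\ell-J\tau)^\top\big]=\mathcal I+J-JA-A^\top J.$$
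By (2.1), $\operatorname{tr}(\Delta\Sigma)=\operatorname{tr}(\mathcal I\Sigma)-\operatorname{tr}(J\Gamma)=\mathcal E$. Both $\Delta$ and $\Sigma$ are positive semidefinite, so $\mathcal E\ge0$. ∎

### 6.3. The likelihood ratio

Since $X_k=\varphi_{\widehat\theta_{k-1}}(Z_k)$, each $\widehat\theta_k$ is a measurable function of $Z_1,\dots,Z_k$. The law of $(Z_1,\dots,Z_n)$ thus has density $e^{\Lambda_n}$ with respect to $Q$, where
$$\Lambda_n=\sum_{k=1}^nL(\widehat\theta_{k-1},Z_k).$$

**Lemma 6.4.** *We have $\Lambda_n/\log n\to(\kappa+\mathcal E)/2$ in probability. If $\mathcal E=0$, then $\sup_n(\Lambda_n-\frac\kappa2\log n)<\infty$ almost surely.*

*Proof.* Write $\approx$ for equality up to the general term of an almost surely convergent series. We may discard terms which are $O(k^{-3/2+})$, and martingale differences with conditional variance $O(k^{-2+})$. Let $x=x_{k-1}$ be predictable, with values in $\Theta$, and $O(k^{-1/2+})$. Taylor's formula, (6.2) and (6.4) give
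$$L(x,Z_k)\approx x^\top[\ell]_k+\tfrac12t^\top\mathcal It-\tfrac12(t-x)^\top\mathcal I(t-x).\tag{6.6}$$
Put $W_k=\frac k2\widehat\theta_k^\top J\widehat\theta_k$, which is nonnegative and tight, and $T_k=T(t,Z_k)$. For large $k$, by (6.3),
$$W_k-W_{k-1}=\tfrac12t^\top Jt-t^\top JT_k+\tfrac1{2k}T_k^\top JT_k\approx\tfrac12t^\top(J-2JA)t-t^\top J[\tau]_k+\frac\kappa{2k}.$$
Add (6.6) with $x=t$ and sum. Almost surely,
$$\Lambda_n+W_n=\frac\kappa2\log n+\mathcal M_n+\frac12\mathcal V_n+O(1),$$
where
$$\mathcal M_n=\sum_{k\le n}\widehat\theta_{k-1}^\top[\ell-J\tau]_k,\qquad\mathcal V_n=\sum_{k\le n}\widehat\theta_{k-1}^\top\Delta\widehat\theta_{k-1}.$$
The martingale $\mathcal M_n$ has bracket $\mathcal V_n+O(1)$. By Lemma 6.2, $\mathcal V_n/\log n\to\mathcal E$ in probability. Hence $\mathcal M_n/\log n\to0$ in probability, which gives the first claim. If $\mathcal E=0$, then $\Delta\Sigma=0$, so $\mathcal V_\infty<\infty$ by Lemma 6.2. Then $\mathcal M_n$ converges, which gives the second claim. ∎

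### 6.4. A volume estimate

With the $Z_k$ held fixed, the rescaled state $\sqrt k\,\widehat\theta_k$ is unstable in $q$ directions. So few initial segments are compatible with $\widehat\theta_n=O(n^{-1/2})$ and with given later values. We now quantify this. Let $\operatorname{pr}$ be the projection on the first $q$ coordinates.

**Lemma 6.5.** *Consider matrices $B_k$, $N<k\le n$, such that*
$$|B_k|\le k^{1/10},\qquad\Big|\sum_{j=N+1}^k(B_j-B)\Big|\le k^{4/5},\tag{6.7}$$
*and let $\Phi=(\mathrm{Id}-B_n/n)\cdots(\mathrm{Id}-B_{N+1}/(N+1))$.*

1. *If $n\le2N$, then $\Phi=(N/n)^B+O(N^{-1/10})$, uniformly.*
2. *For each $\omega\ge1$ there are $N_0$ and $c>0$, depending only on $B$ and $\omega$, such that for $N\ge N_0$ and every $(d-q)\times q$ matrix $S$ with $|S|\le\omega$,*
$$\Big|\det\Big(\operatorname{pr}\Phi\binom{\mathrm{Id}}S\Big)\Big|\ge c\,(n/N)^{-\operatorname{tr}B'}.$$

*Proof.* Let $H_k=k^{-1}\sum_{j=N+1}^k(B_j-B)$, so that $H_N=0$ and $|H_k|\le k^{-1/5}$. We have
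$$(\mathrm{Id}+H_k)(\mathrm{Id}-B_k/k)=\mathrm{Id}+H_{k-1}-\frac Bk-\frac{H_{k-1}+H_kB_k}k .$$
Consequently $\Phi=(\mathrm{Id}+H_n)^{-1}\Xi_n\cdots\Xi_{N+1}$, where
$$\Xi_k=(\mathrm{Id}+H_k)(\mathrm{Id}-B_k/k)(\mathrm{Id}+H_{k-1})^{-1}=\mathrm{Id}-B/k+O(k^{-11/10}).$$
This proves the first claim.

For the second, put $S_N=S$ and suppose that $|S_{k-1}|\le\omega$. Then
$$\Xi_k\binom{\mathrm{Id}}{S_{k-1}}=\binom{\mathrm{Id}}{S_k}\Xi_k',\qquad\text{with}\quad\Xi_k'=\mathrm{Id}-B'/k+O_\omega(k^{-11/10}).$$
By (6.1), $|S_k|\le(1-\rho/k)\omega+O_\omega(k^{-11/10})$, which is at most $\omega$ if $N_0$ is large. So this holds for all $k$. Now $\det\Xi'_k=1-\operatorname{tr}B'/k+O_\omega(k^{-11/10})$, and the remaining factor $\operatorname{pr}(\mathrm{Id}+H_n)^{-1}\binom{\mathrm{Id}}{S_n}$ equals $\mathrm{Id}+O_\omega(n^{-1/5})$. Multiplying the determinants ends the proof. ∎

**Lemma 6.6.** *For every $\delta>0$ there are $N$ and $C$ such that, for all $n>N$, all real $\lambda$ and all Borel sets $\mathcal S$,*
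$$\mathbb P\big((Z_{N+1},\dots,Z_n)\in\mathcal S\big)\le\delta+\mathbb P(\Lambda_n>\lambda)+Ce^\lambda n^{-\kappa/2}Q(\mathcal S).$$

*Proof.* By Fubini's theorem, it suffices to find sets $\mathcal G_n\subset I_1^n$ with two properties. They must contain $(Z_1,\dots,Z_n)$ with probability at least $1-\delta$, and their sections at fixed $(z_{N+1},\dots,z_n)$ must have $Q$-measure at most $Cn^{-\kappa/2}$. If $q=0$, take $\mathcal G_n=I_1^n$. Suppose now that $q\ge1$.

*Step 1. Choice of directions.* Let $d_j$ denote differentiation in the $j$-th coordinate of $z$. We claim that the vectors $\operatorname{pr}s^Bd_j\tau(z)$, for $s\in(1/2,1)$, $z\in I_1$ and $j\le r$, span $\mathbb R^q$.

If $w$ is orthogonal to all of them, then $w^\top s^{B'}\operatorname{pr}\tau$ is constant on the connected set $I_1$. It vanishes because $\tau$ is centred, and by analyticity it vanishes for all $s>0$. Such vectors $w$ therefore form a $B'^\top$-invariant subspace which annihilates $\operatorname{pr}\tau$. This subspace is trivial by $(*)$.

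Choose $(s_i,a_i,j_i)_{i\le q}$ so that the $d\times q$ matrix $D_0$ with columns $s_i^{B-\mathrm{Id}}d_{j_i}\tau(a_i)$ has $\operatorname{pr}D_0$ invertible. After a small perturbation, the $s_i$ are distinct. Choose an open ball $\mathcal D$ around $D_0$ and constants $\omega\ge1$, $c_0>0$ such that each $D\in\mathcal D$ can be written
$$D=\binom{\mathrm{Id}}SD',\qquad|S|\le\omega,\quad|\det D'|\ge c_0.\tag{6.8}$$

*Step 2. Charts.* Let $N=2m$. For a sequence $z$, put $\Psi_m=\widehat\theta_m(z_1,\dots,z_m)$ and
$$\Psi_k=\Psi_{k-1}-T(\Psi_{k-1},z_k)/k,\qquad k>m,$$
as long as $\Psi_{k-1}\in U$. For fixed $z_1,\dots,z_m$, each $\Psi_k$ is a $C^1$ function on an open set.

A *chart* consists of a compact box $\mathcal C\subset I_1^m$ with rational vertices and a list $y$ of $q$ scalar coordinates of $(z_{m+1},\dots,z_N)$. It *covers* $z$ if $(z_{m+1},\dots,z_N)\in\mathcal C$ and if, with $z_1,\dots,z_m$ fixed, $\Psi_N$ is defined and satisfies $-N\,d_y\Psi_N\in\mathcal D$ throughout $\mathcal C$. There are countably many charts.

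Almost surely, for all large $m$, some chart covers $Z$. Indeed, for large $m$ we have $\Psi_k=\widehat\theta_k$ for all $k\ge m$. By (6.4) and (6.5), the matrices $\partial T(\widehat\theta_{j-1},Z_j)$ satisfy (6.7) from any large starting index. The chain rule and Lemma 6.5(1) then give, uniformly in $m<k\le N$,
$$-N\frac{\partial\Psi_N}{\partial z_{k,j}}=\Big((k/N)^{B-\mathrm{Id}}+o(1)\Big)\,d_jT(\widehat\theta_{k-1},Z_k).$$
By the law of large numbers for martingales, $(Z_k)$ visits each neighbourhood of $a_i$ with positive limiting frequency. So for any fixed $\eta>0$ and all large $m$, there are indices $k_i$ with $|k_i/N-s_i|<\eta$ and $|Z_{k_i}-a_i|<\eta$. If $\eta$ is small, the list $y=(z_{k_i,j_i})_{i\le q}$ satisfies $-N\,d_y\Psi_N\in\mathcal D$ at $Z$, and hence on a small box.

*Step 3. The sets $\mathcal G_n$.* Let $\mathcal G_n$ be the set of $z\in I_1^n$ such that:

- for $m<k\le n$, the update (1.1) holds, $|\widehat\theta_{k-1}|\le k^{-2/5}$ and $R(z_k)\le k^{1/10}$;
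- for $N<k\le n$, we have $\big|\sum_{j=N+1}^k(\partial T(0,z_j)-B)\big|\le k^{7/10}$;
- $z$ is covered by one of a fixed finite family of charts;
- $|\widehat\theta_n|\le C_0n^{-1/2}$.

Choose first $m$ large, then the family, then $C_0$. By (6.4), (6.5), Step 2 and tightness, $\mathcal G_n$ has probability at least $1-\delta$ for every $n>N$.

*Step 4. The sections.* Fix a chart of the family, and fix all coordinates of $z$ except $y$. Let $\mathcal Y\subset\mathbb R^q$ be the set of $y$ for which $z$ lies in $\mathcal G_n$ and is covered by this chart. Take $y,y'\in\mathcal Y$, with trajectories $\widehat\theta_k$ and $\widehat\theta'_k$. For $N<k\le n$, set
$$B_k=\int_0^1\partial T\big(s\widehat\theta_{k-1}+(1-s)\widehat\theta'_{k-1},z_k\big)\,ds.$$
Then $|B_k|\le k^{1/10}$ and $|B_k-\partial T(0,z_k)|\le k^{-3/10}$, so (6.7) holds as $m$ is large. Since $\mathcal C$ and $\mathcal D$ are convex,
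$$\Psi_n(y)-\Psi_n(y')=-N^{-1}\Phi D\,(y-y')\quad\text{for some }D\in\mathcal D.$$
The derivative of $\Psi_n$ at $y$ also has the form $-N^{-1}\Phi D$, with the $B_k$ computed for $y'=y$. By (6.8) and Lemma 6.5(2), the map $\operatorname{pr}\Psi_n$ is one-to-one on $\mathcal Y$, and its Jacobian there has modulus at least $c_1n^{-\operatorname{tr}B'}$. Here $c_1>0$ depends neither on $n$ nor on the fixed coordinates.

The image of $\mathcal Y$ lies in a ball of radius $C_0n^{-1/2}$. The area formula therefore yields
$$\operatorname{Leb}(\mathcal Y)\le Cn^{\operatorname{tr}B'-q/2}=Cn^{-\kappa/2}.$$
The density of $Q$ is bounded on $\mathcal C$. It remains to integrate over the other coordinates of $\mathcal C$ and over $z_1,\dots,z_m$, and to sum over the finite family. ∎

### 6.5. Construction of a test

**Lemma 6.7.** *For every $N\ge0$ and $\gamma>0$, there are sets $\mathcal S_n$ such that $Q(\mathcal S_n)\le n^{-\mathcal E/2+\gamma}$ and $\mathbb P((Z_{N+1},\dots,Z_n)\in\mathcal S_n)\to1$.*

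*Proof.* We track the hidden state with a filter of Kalman type. For small $\eta>0$, property $(*)$ lets us apply Lemma 6.3 to $F=(\frac12+\eta)\mathrm{Id}-B^\top$ and $\Omega=\mathcal I$. Call the resulting matrix $\Pi$, and put $A'=B+\Pi\mathcal I$. Then $\operatorname{tr}(\mathcal I\Pi)\le\kappa+2d\eta$, the eigenvalues of $A'$ have real part at least $\frac12+\eta$, and
$$A'\Pi+\Pi A'^\top-\Pi=\Pi\mathcal I\Pi+2\eta\Pi .$$
Hence the solution of $A'\Sigma'+\Sigma'A'^\top-\Sigma'=\Pi\mathcal I\Pi$ satisfies $\Sigma'\le\Pi$.

Define $u_N=0$ and
$$u_k=u_{k-1}-\tfrac1k\big(A'u_{k-1}+\tau(Z_k)-\Pi\ell(Z_k)\big).$$
This is a function of $Z_{N+1},\dots,Z_k$ only. For large $k$, we have $\ell(Z_k)=[\ell]_k+\mathcal It+O(|t|^2)$. Together with (6.3), this shows that $x_k=\widehat\theta_k-u_k$ satisfies
$$x_k=x_{k-1}-\tfrac1k\big(A'x_{k-1}+[\Pi\ell]_k+w_k'+O(|t|^2)\big).$$
Lemma 6.2 applies to $x_k$. In particular $u_k=O(k^{-1/2+})$ a.s., and $(\log n)^{-1}\sum_{k\le n}|u_k|^2$ is tight. Let
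$$\Lambda_n'=\sum_{k=N+1}^nL\big(u_{k-1}\mathbf 1_{\{u_{k-1}\in U\}},Z_k\big).$$
By (6.6) and Lemma 6.2, in probability,
$$\frac{\Lambda'_n}{\log n}\longrightarrow\frac12\operatorname{tr}\big(\mathcal I(\Sigma-\Sigma')\big)\ge\frac{\mathcal E}2-d\eta .$$
Under $Q$, on the other hand, $e^{\Lambda'_n}$ has mean $1$. Take $d\eta<\gamma$ and $\mathcal S_n=\{\Lambda'_n\ge(\mathcal E/2-\gamma)\log n\}$, and apply Markov's inequality. ∎

### 6.6. Proof of Theorem 3.1

If $\mathcal E>0$, Lemma 6.7 with $\gamma<\mathcal E/2$ gives $d_N=1$.

Suppose that $\mathcal E=0$, and let $P$ be the law of $(Z_n)$. Fix $\delta>0$ and apply Lemma 6.6 with $\lambda=\frac\kappa2\log n+C_1$. By Lemma 6.4, if $C_1$ is large, then
$$P(\mathcal S)\le2\delta+C_2\,Q(\mathcal S)$$
for every event depending on finitely many coordinates of index larger than $N$. The constant $C_2$ does not depend on $n$. By the monotone class theorem, the inequality extends to all events depending on the coordinates after $N$.

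As $\delta$ is arbitrary, every $Q$-null tail event is $P$-null. Kolmogorov's zero-one law then shows that $P=Q$ on the tail $\sigma$-field. Finally, apply the reverse martingale theorem to the densities of $P$ and $Q$ with respect to $P+Q$. It shows that $d_N$ converges to their total variation distance on the tail $\sigma$-field, which is $0$. ∎

### 6.7. Proof of Theorem 3.2

The upper bound on $\alpha_{N,n}(\delta)$ follows from Lemma 6.7. For the lower bound, take $N$ from Lemma 6.6 with $\delta/3$ in place of $\delta$. Let $\gamma>0$ and $\lambda=(\frac{\kappa+\mathcal E}2+\gamma)\log n$. By Lemma 6.4, $\mathbb P(\Lambda_n>\lambda)\le\delta/3$ for large $n$, and therefore
$$\alpha_{N,n}(\delta)\ge\frac\delta{3C}\,n^{-\mathcal E/2-\gamma}.$$
This persists for larger $N$, since $\alpha_{N,n}(\delta)$ is nondecreasing in $N$. ∎

## 7. PROOFS OF THE STATISTICAL RESULTS

### 7.1. Proof of Theorem 4.1

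Put $\ell_0=V^\top\ell$. From $L(t,z)=L(e(\vartheta(t)),z)$ we get $\ell=\dot\vartheta^\top\ell_0$, so that $\operatorname{tr}(\mathcal I\Sigma)=\operatorname{tr}(\mathcal I_0\Sigma_0)$. Hence
$$\mathcal E=\operatorname{tr}(\mathcal I_0\Sigma_0)-p-\sum_{j>p}(1-2\operatorname{Re}b_j)^+ .$$
Efficiency gives $\mathcal E\le0$, so $\mathcal E=0$ by Lemma 2.1. Theorem 3.1 proves part 1.

In part 2 the last sum vanishes, and it suffices to check that $\Sigma_0\ge\mathcal I_0^{-1}$. On $(0,\infty)\times I_1$ with the measure $ds\,f(z)dz$, consider
$$\xi=\exp\big(-s(A-\tfrac12\mathrm{Id})\big)\tau(z),\qquad\zeta=\exp(-s/2)\,\ell_0(z).$$
Then $\int\xi\xi^\top=\Sigma$ and $\int\zeta\zeta^\top=\mathcal I_0$, while $\int\xi\zeta^\top=A^{-1}(A-B)V=V$. Positivity of the Gram matrix gives $\Sigma\ge V\mathcal I_0^{-1}V^\top$. We conclude with $\dot\vartheta V=\mathrm{Id}$. ∎

### 7.2. Proof of Theorem 4.2

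Here $\tau=0$, so $A=B=M''(\theta)$. If $A>1/2$, then $\Sigma=0$ and $\kappa=0$, and Theorem 3.1 applies.

Let $0<A\le1/2$, and translate so that $\theta=0$. Neither (6.2) nor the bound $R(Z_k)=O(k^{0+})$ used (A4). For large $k$,
$$\widehat\theta_k=(1-B_k/k)\,\widehat\theta_{k-1},\qquad B_k=\int_0^1\partial T(s\widehat\theta_{k-1},Z_k)\,ds=O(k^{0+}).$$
The variable $B_k$ has bounded conditional variance and conditional mean $A+O(|\widehat\theta_{k-1}|)$. As no iterate vanishes, taking logarithms gives $\log|\widehat\theta_n|\sim-A\log n$. Thus $\sum_k|\widehat\theta_{k-1}|/k<\infty$, the series $\sum_k(B_k-A)/k$ converges, and $n^A\widehat\theta_n$ has an almost sure limit $W\ne0$.

Since $\sum_kk^{-2A}=\infty$, formula (6.2) and the law of large numbers for martingales give
$$\frac{\sum_{k\le n}k^{-A}\ell(Z_k)}{\sum_{k\le n}k^{-2A}}\longrightarrow\mathcal IW\neq0\quad\text{a.s.}$$
Under $Q$ the same ratio tends to $0$ almost surely. A tail event therefore separates the two laws. ∎

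### 7.3. Proof of Corollary 4.1

Goldstein's theorem [12] states that two random sequences in a standard Borel space can be coupled so as to coincide eventually, almost surely, if and only if their laws agree on the tail $\sigma$-field. This gives $(\varepsilon^*_n)$. The sums defining the two estimators then differ in finitely many terms, each bounded uniformly in $x$. ∎
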